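# The subdifferential of a pointwise supremum of convex functions: a short proof via affine minorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Hantoute–López–Zălinescu formula for the subdifferential of the supremum of an arbitrary family of convex functions on a real separated locally convex space. As in the original theorem, the only hypothesis is that the lower semicontinuous hull of the supremum is the supremum of the hulls. The functions may be improper and need not be lower semicontinuous. The proof evaluates one affine minorant at three equally spaced points. It uses only the separation theorem and the existence of relative interior points in finite dimensions.

**Key words.** convex subdifferential, pointwise supremum function, affine minorant, approximate subgradient

**AMS subject classifications.** 52A41, 46N10, 90C25

## 1. Introduction

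The subdifferential of a supremum $f:=\sup_{t\in T}f_t$ of convex functions is a basic object of convex optimization, and one wants to compute it from the functions $f_t$. Classical answers, such as that of Valadier [14], assume continuity. Brøndsted [1] avoided this assumption, for finitely many functions that agree at the reference point, by using $\varepsilon$-subdifferentials. For an arbitrary index set, put
$$T_\varepsilon(z):=\{t\in T\mid f_t(z)\ge f(z)-\varepsilon\}.$$
Volle [15] showed that, if the underlying space $X$ is normed and $f$ is finite and continuous at $z$, then
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z)\Big).$$

After the finite-dimensional work [5], Hantoute, López, and Zălinescu [6, Thm. 4] treated convex functions $f_t:X\to\overline{\mathbb R}$ on any real separated locally convex space, under the sole condition
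$$\operatorname{cl}f=\sup_{t\in T}\operatorname{cl}f_t. \tag{1}$$
They proved that, for all $z\in X$ and $\alpha>0$,
$$\partial f(z)=\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\Big(\bigcup_{t\in T_\varepsilon(z)}\partial_{\alpha\varepsilon}f_t(z)\Big)+\mathrm N_{L\cap\operatorname{dom}f}(z)\Big), \tag{2}$$
where $\mathcal F_z$ is the family of finite-dimensional linear subspaces of $X$ containing $z$.

The proof in [6] has two stages. The first treats proper lower semicontinuous (lsc) functions with $\operatorname{ri}(\operatorname{dom}f)\ne\emptyset$, by writing $f$ as the conjugate of $\inf_t f_t^*$ and estimating over two regions of the dual space. The second reduces the general case to the first. It passes to lsc hulls, truncates the improper ones, enlarges the index set to $T\times L^\perp$, compares the new supremum with $f$ near $z$, and converts the approximate subdifferentials back.

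The formula has been revisited several times. López and Volle [10] approached it through relaxed minimization problems, and Li and Ng [9] characterized the validity of such formulas; see also Ioffe's note [8] and the monograph [4]. Correa, Hantoute, and López [3] weakened (1). Pérez-Aros studied the supremum through the identity $f^*=\overline{\operatorname{co}}\,\inf_t f_t^*$ in [11], and obtained the result of [3] from general rules for suprema in [12]. The recent characterizations in [2] take (2) as their starting point.

Our purpose is to prove (2), under (1), directly. An affine minorant $a$ of $f_t$ satisfies
$$a(z)=2a(z+d)-a(z+2d).$$
If $d$ is a short feasible step and $a$ is high enough at $z+d$, this identity forces $a(z)$ to be close to $f(z)$. That one inequality shows both that $t$ is almost active and that the slope of $a$ is an approximate subgradient of $f_t$ at $z$. It replaces the conjugate computation of [6]. Since it applies to the original functions, whether or not they are proper or lsc, the whole second stage disappears.

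The closest earlier argument known to us is that of [6, Lems. 1 and 3]. From it we take the idea of testing at points near $z$ on a feasible ray, and the final step of separation combined with a relative interior point, which we prove again here. Moving an approximate subgradient from one point to another is also a familiar device; see [7, Chap. XI]. We have not been able to compare our argument line by line with the full texts of [3, 4, 8, 9, 10], and we claim no priority for the formulas obtained.

The paper is organized as follows. Section 2 fixes the notation and verifies three textbook facts. Section 3 contains two lemmas and the main result, Theorem 3. Section 4 records two other formulas given by the same lemmas.

## 2. Notation and basic tools

Throughout, $X$ is a real separated locally convex space, its dual $X^*$ carries the weak\* topology, and $\theta$ is the zero vector of either space. We write $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$. A Minkowski sum with an empty summand is empty. The *support function* of $A\subset X^*$ is
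$$\sigma_A(y):=\sup\{\langle u^*,y\rangle\mid u^*\in A\},$$
with $\sigma_\emptyset\equiv-\infty$. For $K\subset X$ we set $K^-:=\{v^*\in X^*\mid \langle v^*,y\rangle\le0\text{ for all }y\in K\}$.

The *normal cone* to a convex set $C\subset X$ is $\mathrm N_C(z):=(C-z)^-$ if $z\in C$, and is empty otherwise. The *relative interior* $\operatorname{ri}C$ is the interior of $C$ in its affine hull $\operatorname{aff}C$ when this hull is closed, and is empty otherwise. Every nonempty convex subset of a finite-dimensional subspace of $X$ has nonempty relative interior [13, Thm. 6.2].

A function $h:X\to\overline{\mathbb R}$ is *convex* when its epigraph $\operatorname{epi}h$ is convex. Its *domain* is $\operatorname{dom}h:=\{x\mid h(x)<+\infty\}$. Its *lsc hull* is defined by $\operatorname{epi}(\operatorname{cl}h)=\operatorname{cl}(\operatorname{epi}h)$, so every continuous minorant of $h$ also minorizes $\operatorname{cl}h$. For $\varepsilon\ge0$ and $h(z)\in\mathbb R$,
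$$\partial_\varepsilon h(z):=\{u^*\in X^*\mid h(x)\ge h(z)+\langle u^*,x-z\rangle-\varepsilon\text{ for all }x\in X\}.$$
This set is taken to be empty if $h(z)\notin\mathbb R$, and $\partial h:=\partial_0h$.

We use the separation theorem in its usual form: in a real locally convex space, a continuous linear functional strictly separates a nonempty closed convex set from any point outside it [16, Chap. 1]. The following three facts are standard. We include their proofs to show that no properness or closedness assumption is hidden in them.

**(A)** *If $h$ is convex, $x\in\operatorname{dom}h$, and $\gamma$ is a real number with $\gamma<(\operatorname{cl}h)(x)$, then there is a continuous affine function $a\le h$ with $a(x)>\gamma$.*

Separating $(x,\gamma)$ from $\operatorname{cl}(\operatorname{epi}h)$ gives $u^*\in X^*$ and $s,c\in\mathbb R$ with
$$\langle u^*,y\rangle-s\mu\le c<\langle u^*,x\rangle-s\gamma\quad\text{for all }(y,\mu)\in\operatorname{epi}h.$$
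Taking $y=x$ and a real $\mu\ge h(x)>\gamma$ shows that $s>0$. Then $a:=(u^*-c)/s$ has the required properties.

**(B)** *If $\emptyset\ne A\subset X^*$, $K\subset X$ is a convex cone containing $\theta$, and $\langle x^*,y\rangle\le\sigma_A(y)$ for all $y\in\operatorname{cl}K$, then $x^*\in\operatorname{cl}(\operatorname{co}A+K^-)$.*

Separation in $X$ shows that $\sigma_{K^-}$ equals $0$ on $\operatorname{cl}K$ and $+\infty$ elsewhere. Hence $\langle x^*,\cdot\rangle\le\sigma_A+\sigma_{K^-}=\sigma_{\operatorname{co}A+K^-}$ on all of $X$. Separation in $X^*$, whose dual is $X$, gives the assertion.

**(C)** *If $C\subset X$ is convex, $z\in C$, $K:=\mathbb R_+(C-z)$, and $e\in(\operatorname{ri}C)-z$, then $y+se\in K$ for all $y\in\operatorname{cl}K$ and $s>0$.*

The closed subspace $M:=(\operatorname{aff}C)-z$ contains $\operatorname{cl}K$. The set $y+se-s(C-z)$ is a neighborhood of $y$ in $M$, so it meets $K$. Thus $y+se\in K+s(C-z)\subset K$.

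## 3. The subdifferential of the supremum function

Let $\{f_t\mid t\in T\}$ be a nonempty family of convex functions from $X$ to $\overline{\mathbb R}$, and set
$$f:=\sup_{t\in T}f_t,\qquad g:=\sup_{t\in T}\operatorname{cl}f_t,$$
so that $g\le f$. Given $z\in X$ and $\alpha>0$, we abbreviate
$$A_\varepsilon:=\bigcup_{t\in T_\varepsilon(z)}\partial_{\alpha\varepsilon}f_t(z)\qquad(\varepsilon>0).$$
The following example, which the proof does not use, shows why the subspaces $L$ appear in (2).

*Example 1.* On $X=\ell^2$, consider the continuous convex functions $x\mapsto nx_n$ and $x\mapsto n^2|x_n|-1$, for $n\ge1$, and take $z=\theta$. Here $\operatorname{dom}f=\{x\mid\sup_n n^2|x_n|<\infty\}$ is a dense subspace, so $\mathrm N_{\operatorname{dom}f}(\theta)=\{\theta\}$. On this subspace $nx_n\to0$, so $f\ge0=f(\theta)$ and $\theta\in\partial f(\theta)$. For $\varepsilon<1$, however, $A_\varepsilon=\{ne_n\mid n\ge1\}$, where $e_n$ are the unit vectors. Each element of $A_\varepsilon$ takes the value $1$ at $(1/n)_n\in\ell^2$. Hence $\theta\notin\operatorname{cl}(\operatorname{co}A_\varepsilon+\mathrm N_{\operatorname{dom}f}(\theta))$.

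Suppose now that $f(z)\in\mathbb R$. If $u^*\in A_\varepsilon$, the continuous affine function $f(z)-(1+\alpha)\varepsilon+\langle u^*,\cdot-z\rangle$ minorizes some $f_t$, and therefore minorizes $g$. Consequently,
$$\sigma_{A_\varepsilon}(x-z)\le g(x)-f(z)+(1+\alpha)\varepsilon\quad\text{for all }x\in X. \tag{3}$$
The first lemma gives a lower estimate for the same support function. It concerns functionals $x^*\in X^*$ such that
$$f(z)+\langle x^*,x-z\rangle\le g(x)\quad\text{for all }x\in\operatorname{dom}f. \tag{4}$$

**Lemma 1.** *Let $f(z)\in\mathbb R$, let $x^*$ satisfy (4), and let $\alpha,\varepsilon>0$. Then*
$$\langle x^*,d\rangle\le\sigma_{A_\varepsilon}(d)\quad\text{for all }d\in\mathbb R_+(\operatorname{dom}f-z).$$
*In particular, taking $d=\theta$, the set $A_\varepsilon$ is nonempty.*

*Proof.* Put $\delta:=\min\{1,\alpha\}\varepsilon$ and $\ell:=f(z)+\langle x^*,\cdot-z\rangle$. The convex function $f-\ell$ vanishes at $z$ and is finite at $z+\rho d$ for some $\rho>0$, so
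$$(f-\ell)(z+\lambda\rho d)\le\lambda(f-\ell)(z+\rho d)\quad\text{for }0<\lambda\le1.$$
The inequality to be proved is positively homogeneous in $d$. After shortening $d$, we may therefore assume that
$$f(z+2d)\le\ell(z+2d)+\delta/2.$$

Fix $\eta\in\,]0,\delta/4]$. Since $z+d\in\operatorname{dom}f$, condition (4) gives $t\in T$ with $(\operatorname{cl}f_t)(z+d)>\ell(z+d)-\eta$. By (A), there is a continuous affine function $a\le f_t\le f$ with
$$a(z+d)>\ell(z+d)-\eta.$$
Because $a$ and $\ell$ are affine,
$$a(z)=2a(z+d)-a(z+2d)>2\ell(z+d)-2\eta-\ell(z+2d)-\delta/2\ge f(z)-\delta.$$
Thus
$$f(z)-\delta<a(z)\le f_t(z)\le f(z).$$
This shows that $t\in T_\varepsilon(z)$ and that the linear part $u^*$ of $a$ lies in $\partial_\delta f_t(z)\subset\partial_{\alpha\varepsilon}f_t(z)$. Hence $u^*\in A_\varepsilon$, and
$$\sigma_{A_\varepsilon}(d)\ge\langle u^*,d\rangle=a(z+d)-a(z)>\ell(z+d)-\eta-f(z)=\langle x^*,d\rangle-\eta.$$
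Letting $\eta\downarrow0$ finishes the proof. ∎

**Lemma 2.** *Under the assumptions of Lemma 1, let $C$ be a convex set with $z\in C\subset\operatorname{dom}f$ and $\operatorname{ri}C\ne\emptyset$. Then $x^*\in\operatorname{cl}(\operatorname{co}A_\varepsilon+\mathrm N_C(z))$.*

*Proof.* Set $K:=\mathbb R_+(C-z)$, so that $K^-=\mathrm N_C(z)$, and choose $e\in(\operatorname{ri}C)-z$. Since $A_\varepsilon\ne\emptyset$, estimate (3) shows that $\sigma_{A_\varepsilon}(e)$ is finite. For $y\in\operatorname{cl}K$ and $s>0$, (C) and Lemma 1 give
$$\langle x^*,y+se\rangle\le\sigma_{A_\varepsilon}(y+se)\le\sigma_{A_\varepsilon}(y)+s\,\sigma_{A_\varepsilon}(e).$$
Let $s\downarrow0$ and apply (B). ∎

We can now prove the main result.

**Theorem 3** ([6, Thm. 4]). *Let $\{f_t\mid t\in T\}$ be a nonempty family of convex functions $f_t:X\to\overline{\mathbb R}$ whose supremum $f$ satisfies $\operatorname{cl}f=\sup_{t\in T}\operatorname{cl}f_t$. Then, for all $z\in X$ and $\alpha>0$,*
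$$\partial f(z)=\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\Big(\bigcup_{t\in T_\varepsilon(z)}\partial_{\alpha\varepsilon}f_t(z)\Big)+\mathrm N_{L\cap\operatorname{dom}f}(z)\Big).$$

*Proof.* If $f(z)=+\infty$, the normal cones are empty. If $f(z)=-\infty$, the sets $A_\varepsilon$ are empty. In either case both sides are empty, so we assume that $f(z)\in\mathbb R$.

Let $x^*\in\partial f(z)$. The continuous function $f(z)+\langle x^*,\cdot-z\rangle$ minorizes $f$, and hence $\operatorname{cl}f=g$, so (4) holds. Lemma 2 with $C=L\cap\operatorname{dom}f$, for each $L\in\mathcal F_z$ and $\varepsilon>0$, places $x^*$ in the right-hand side.

Conversely, let $x^*$ belong to the right-hand side. Given $x\in\operatorname{dom}f$, take $L:=\operatorname{span}\{z,x\}$. The elements of $\mathrm N_{L\cap\operatorname{dom}f}(z)$ are nonpositive at $x-z$, so (3) yields
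$$\langle x^*,x-z\rangle\le\sigma_{A_\varepsilon}(x-z)\le g(x)-f(z)+(1+\alpha)\varepsilon\quad\text{for all }\varepsilon>0.$$
Letting $\varepsilon\downarrow0$ gives (4). Since $g\le f$, we conclude that $x^*\in\partial f(z)$. ∎

## 4. Other formulas

We keep the setting of section 3. Lemma 2 applies to any convex $C$ with $z\in C\subset\operatorname{dom}f$ and $\operatorname{ri}C\neq\emptyset$, so the version of (2) without subspaces (compare [6, Cor. 8]) needs no further work.

**Corollary 4.** *If (1) holds and $\operatorname{ri}(\operatorname{dom}f)\ne\emptyset$, then, for all $z\in X$ and $\alpha>0$,*
$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\operatorname{co}A_\varepsilon+\mathrm N_{\operatorname{dom}f}(z)\big).$$

*Proof.* The inclusion "$\supset$" follows from Theorem 3, because $\mathrm N_{\operatorname{dom}f}(z)\subset\mathrm N_{L\cap\operatorname{dom}f}(z)$ for $L\in\mathcal F_z$. If $x^*\in\partial f(z)$, then $f(z)\in\mathbb R$ and (4) holds, so Lemma 2 applies with $C=\operatorname{dom}f$. ∎

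Condition (1) served only to deduce (4) from $x^*\in\partial f(z)$. We can therefore identify the right-hand side of (2) without it.

**Corollary 5.** *Let $f(z)\in\mathbb R$ and $\alpha>0$, and do not assume (1). The right-hand side of (2) is the set of all $x^*\in X^*$ satisfying (4). Thus (2) holds at $z$ if and only if every $x^*\in\partial f(z)$ satisfies (4). This is the case, in particular, if $\operatorname{cl}f=g$ on $\operatorname{dom}f$.*

*Proof.* Lemma 2 and the last paragraph of the proof of Theorem 3 give the two inclusions, and neither uses (1). The remaining assertions follow because (4) implies $x^*\in\partial f(z)$, while each $x^*\in\partial f(z)$ satisfies $f(z)+\langle x^*,\cdot-z\rangle\le\operatorname{cl}f$. ∎

For proper data functions, the last sufficient condition is that of [3, Cor. 6], as discussed in [11, Rem. 3.1]. For other characterizations of the validity of such formulas, see [9].

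**Concluding remarks.** (1) Finite dimensionality enters the proof of Theorem 3 only to guarantee that $\operatorname{ri}(L\cap\operatorname{dom}f)\ne\emptyset$. Example 1 shows that the relative interior assumption cannot be deleted from Lemma 2 or Corollary 4.

(2) Condition (1) cannot simply be deleted from Theorem 3 or Corollary 4. On $\mathbb R$, let $f_1$ equal $+\infty$ for $x<0$, $1$ at $x=0$, and $0$ for $x>0$, and let $f_2(x):=f_1(-x)$. Then $\operatorname{dom}f=\{0\}$ and $\partial f(0)=\mathbb R$, whereas $A_\varepsilon=\emptyset$ at $z=0$ whenever $\alpha\varepsilon<1$.
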